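# How Sharp Is a Voxel's Shadow? Exact Rendering Exponents for Pre-, In- and Post-Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

A density voxel grid can apply its two nonlinearities before, around, or after trilinear interpolation. Sun, Sun and Chen call these choices pre-, in- and post-activation, and they prefer the last because it can place a sharp surface inside one cell. A camera, however, sees only what accumulates along a whole ray. We determine how much of the difference survives volume rendering.

For every smooth solid, with voxel size $h$ and a ray-marching step proportional to $h$, the least mean squared error of the rendered opacity has order exactly $h^{14/13}$ for pre-activation, $h^{8/7}$ for in-activation, and $h^2$ for post-activation. The last order cannot be improved by any density field, neural or otherwise. For pre- and in-activation we find the order for every step size up to $h$; both exponents saturate at $6/5$. For a convex polytope the separation disappears, and every representation has order $h$. The fractional exponents come from the corners of voxels met by grazing rays.

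| Representation | Smooth solid, $\delta=h/2$ | Smooth solid, $\delta\le h^{9/5}$ | Convex polytope, $\delta=h/2$ |
|---|:-:|:-:|:-:|
| Pre-activation | $\Theta(h^{14/13})$ | $\Theta(h^{6/5})$ | $\Theta(h)$ |
| In-activation, nearest neighbor | $\Theta(h^{8/7})$ | $\Theta(h^{6/5})$ | $\Theta(h)$ |
| Post-activation | $\Theta(h^{2})$ | $O(h^2)$ | $\Theta(h)$ |
| Arbitrary field | $\Theta(h^{2})$ | $\Theta(\delta^2)$ | $\Theta(h)$ |

**Table 1. Optimal silhouette error** for voxel size $h$ and step size $\delta$.

## 1. Introduction

Direct voxel grid optimization (DVGO) [1] stores scene geometry in a dense grid and fits it to images by volume rendering. One of its main findings is that the order of interpolation and activation matters. A post-activated cell can approximate a sharp planar boundary arbitrarily well, whereas pre- and in-activation blur the boundary over the cell. DVGO proves the first assertion, illustrates the second by fitting binary images, and measures the effect on trained scenes.

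This leaves a question between the theory and the experiment. *How sharp can the rendered silhouette be under each ordering?* A blur one voxel wide suggests an error of order $h$ for both pre- and in-activation. That guess is wrong. A ray grazing a curved surface passes many boundary voxels, each at a different offset, and together they locate the silhouette to a vanishing fraction of a voxel.

We compute the size of this effect. The upper bounds use a simple grid that fills the voxels inside the object. The lower bounds must also exclude every other assignment of values, including faint clouds and opaque voxels floating far from the object.

There are two technical contributions. The first is a comparison of one grazing ray with 21 nearby rays that miss the object. Unless the grazing ray samples a voxel corner close to its point of contact, one of the 22 rays is rendered incorrectly. The second is an averaging argument that gives a lower bound for all density fields. The consequences are as follows.

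- The three orderings have three different optimal exponents, $14/13<8/7<2$, on every smooth solid, convex or not.
- At DVGO's step size, a post-activated grid is optimal up to a constant among all density fields.
- Finer sampling does not replace post-activation. Even exact integration leaves in-activation at exponent $6/5$.
- On convex polytopes, at DVGO's step size, post-activation gains at most a constant factor.

## 2. Related work

**Activation order in voxel grids.** The three orderings and the single-cell theorem are due to Sun et al. [1]. ReLU Fields [2] and Plenoxels [3] also apply a nonlinearity after interpolation and evaluate the result experimentally. Nguyen and Fridovich-Keil [4] bound the compression error of signal parameterizations, including grids. We know of no earlier matching bounds for the rendered error of any of the three orderings.

**Quadrature in volume rendering.** We use the renderer of Max [5] and NeRF [6]. VolSDF [7] bounds the opacity quadrature error from above for its own density model. Uy et al. [8] study quadrature instability, including conflicts between grazing and perpendicular rays. Our lower bounds allow the field to be optimized to compensate for the quadrature.

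**Lattice approximation of convex bodies.** The closest mathematical results concern the convex hull of the lattice points in a convex body [9, 10]. For a randomly placed lattice of spacing $h$ in $\mathbb R^3$, Hong Ngoc and Reitzner [11] show that the expected loss of mean width has order $h^{3/2}$ for smooth bodies and $h$ for polytopes. Sub-voxel accuracy caused by curvature is therefore known for *planes* meeting that particular hull. Our upper bound follows their pattern of integrating an avoidance probability over depth. We treat sampled *lines* meeting a translucent, nonconvex medium, and we optimize over all media that the grid can store.

**Lines and lattices.** Lemma 5 is a discrete-time relative of the Fourier estimate of Bourgain, Golse and Wennberg [12] for free paths in the periodic Lorentz gas. Lemma 7 is the classical lattice-counting argument of Hlawka [13]. For opaque convex bodies, our loss is a multiple of the mean shadow distance of Besau and Hoehner [14].

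## 3. Preliminaries

**Rays.** Fix a step $\delta>0$. A ray $r$ consists of a direction $u\in S^2$, a point $y\in u^\perp$, and an offset $p\in[0,\delta)$. Its samples are $x_j=y+(p+j\delta)u$ for $j\in\mathbb Z$. The offset is uniform, as in DVGO's training. Thus rays carry the translation-invariant measure $d\mu=du\,dy\,dp/\delta$, where $du$ is the uniform probability on $S^2$. For $F\ge0$,

$$
\int\sum_jF(x_j,u)\,d\mu=\frac1\delta\iint F(x,u)\,dx\,du. \tag{1}
$$

**Loss.** The object is a compact set $K$ inside a fixed ball $\mathcal B$. A *field* is a Borel function $\alpha:\mathbb R^3\to[0,1]$ vanishing outside $\mathcal B$. Its rendered opacity and its loss are

$$
A(r)=1-\prod_j\bigl(1-\alpha(x_j)\bigr),\qquad
\mathcal L(\alpha)=\int (A-A^*)^2\,d\mu, \tag{2}
$$

where $A^*(r)$ is $1$ if the line of $r$ meets $K$ and $0$ otherwise.

This is the part of the photometric error that color cannot repair. Suppose the object is rendered over both black and white backgrounds. The two RGB residuals differ by $\pm(A-A^*)(1,1,1)$, so the mean photometric loss is at least $\frac34\mathcal L$ for every color model. If every sample emits the true color of its line, that loss is at most $3\mathcal L$.

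**Grids.** The nodes are $h\mathbb Z^3$ and the cells are $h(k+[0,1)^3)$ for $k\in\mathbb Z^3$. Trilinear interpolation is

$$
Im(x)=\sum_vm_v\psi_v(x),\qquad \psi_v(x)=\prod_{i=1}^3\bigl(1-|x_i-v_i|/h\bigr)_+ .
$$

Grid fields are set to zero outside a bounding box. This box is a union of cells, lies in $\mathcal B$, and contains the unit neighborhood of $K$. After absorbing the nodewise activations into the stored values, the orderings of [1] are

$$
\begin{aligned}
\alpha^{\rm pre}&=Im, && 0\le m_v\le1,\\
\alpha^{\rm in}&=1-\exp(-Im), && 0\le m_v<\infty,\\
\alpha^{\rm post}&=1-\exp\bigl(-\delta\operatorname{softplus}(IV)\bigr), && V_v\in\mathbb R .
\end{aligned} \tag{3}
$$

Including the endpoint values does not change any infimum. A nearest-neighbor field is $1-e^{-f}$ with $f\ge0$ constant on each cell.

We write $E^{\rm pre},E^{\rm in},E^{\rm post},E^{\rm near}$ for the infimum of $\mathcal L$ over each class, and $E^{\rm any}$ for the infimum over all fields. We write $E^{\rm in}_M$ when in-activation is restricted to $m_v\le M$, so that $E^{\rm in}_\infty=E^{\rm in}$.

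Throughout, $0<\delta\le h$ and $h$ is sufficiently small. The threshold for $h$ and the constants in $\lesssim$ and $\asymp$ depend only on $K$ and $\mathcal B$.

## 4. Rendering exponents of density voxel grids

A *smooth solid* is the closure of a nonempty bounded open set with $C^\infty$ boundary.

**The default step size.** DVGO samples at half the voxel size.

> **Theorem 1.** For every smooth solid and $\delta=h/2$,
> $$E^{\rm pre}\asymp h^{14/13},\qquad E^{\rm in}\asymp E^{\rm near}\asymp h^{8/7},\qquad E^{\rm post}\asymp E^{\rm any}\asymp h^2 .$$

This is a special case of the next two theorems.

**General step sizes and density ranges.** Define

$$
\varepsilon(h,\delta,M)=\max\Bigl\{h^{6/5},\ (h^3\delta)^{2/7},\ (h^6\delta/M)^{2/13}\Bigr\}. \tag{4}
$$

> **Theorem 2.** For every smooth solid, uniformly in $0<\delta\le h$ and $1\le M\le\infty$,
> $$E^{\rm in}_M\asymp\varepsilon(h,\delta,M),\qquad E^{\rm pre}\asymp\varepsilon(h,\delta,1),\qquad E^{\rm near}\asymp\varepsilon(h,\delta,\infty).$$
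> With exact integration, $A=1-\exp(-\int\sigma)$, the optimal error has order $h^{6/5}$ both for densities $\sigma=Im$ with $m\ge0$ and for nonnegative cellwise constant densities.

**The limit imposed by sampling.**

> **Theorem 3.** For every smooth solid, $E^{\rm any}\asymp\delta^2$ and $E^{\rm post}\lesssim h^2$.

> **Theorem 4.** For every convex polytope with nonempty interior, $E^{\rm any}\gtrsim\delta$, and each of $E^{\rm pre},E^{\rm in},E^{\rm near},E^{\rm post}$ is $O(h)$.

Complete proofs are in the supplementary material. The next section is an informal guide to them.

## 5. Sub-voxel silhouettes from voxel corners

### 5.1. Constructing a sharp silhouette

**Inner voxelization.** Set $m_v=M$ if the support of $\psi_v$ lies in $K$, and $m_v=0$ otherwise. Rays that miss $K$ are then exactly transparent. A ray entering $K$ to a depth $s\ll h$ has a chord of length about $\sqrt s$. It reaches the filled region through protruding voxel corners of size about $s$.

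**Three conditions for opacity.** Such a ray is blocked when three things happen.

1. *The line meets a corner.* A tube of radius $s$ around the chord contains about $s^{5/2}/h^3$ nodes.
2. *A sample lands in a corner.* There are about $\sqrt s/\delta$ samples on the chord, and each succeeds with frequency about $(s/h)^3$.
3. *These samples absorb enough light.* In a corner, $M\psi_v$ is only about $M(s/h)^3$.

We therefore need

$$
\frac{s^{5/2}}{h^3}\gtrsim1,\qquad \frac{s^{7/2}}{h^3\delta}\gtrsim1,\qquad \frac{Ms^{13/2}}{h^6\delta}\gtrsim1 .
$$

These thresholds are the three terms of (4). In-activation can meet the third condition by increasing $M$. Pre-activation cannot, because its node values are at most one.

### 5.2. Excluding better grids

**Translations.** Consider a part of the surface whose normal has three positive coordinates. Translating a grazing ray slightly along any positive coordinate axis makes it miss $K$. At least one of the three translations retains half of the value of each sample, unless the sample is in the upper corner of its cell. This step uses nonnegative node values, which is why it does not apply to post-activation.

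**Tilts.** Corner samples far from the contact point could belong to floating voxels. To control them, we roll the ray a short distance along a geodesic and lift it off the surface. The new ray misses $K$, but its distant samples on one side move deeper into their cells. Eighteen tilts cover all distances on both sides. Only corners near the contact point remain, and counting them gives (4) again.

## 6. Comparisons

**Resolution.** At $\delta=h/2$ on a smooth solid, matching a post-activated grid with $N$ cells per side requires order $N^{7/4}$ cells per side with in-activation and $N^{13/7}$ with pre-activation. Averaged over many doublings of resolution, the optimal silhouette PSNR gains $3.24$ dB per doubling for pre-activation, $3.44$ dB for in-activation, and $6.02$ dB for post-activation.

**Effect of the step size.** For $\delta=h^\beta$ with $\beta\ge1$, the exponents of in- and pre-activation are respectively

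$$
\min\Bigl\{\frac{6+2\beta}{7},\frac65\Bigr\}\qquad\text{and}\qquad\min\Bigl\{\frac{12+2\beta}{13},\frac65\Bigr\}.
$$

They stop improving at $\delta=h^{6/5}$ and $\delta=h^{9/5}$.

**Effect of the density range.** For $\delta=h/2$ and $M=h^{-\gamma}$ with $\gamma\ge0$, in-activation has exponent $\min\{(14+2\gamma)/13,\ 8/7\}$. With bounded $M$ it has the same order as pre-activation. Its full advantage requires $M\gtrsim h^{-3/7}$.

**Relation to the published ablation.** In [1], post-activation wins on all four datasets, the ranking of pre- and in-activation varies, and nearest neighbor is last. Our theorems concern asymptotic optima and do not predict those finite-resolution training results. At $h=1/160$, the quantities $h^{14/13}$ and $h^{8/7}$ differ by a factor of only $1.4$.

## 7. Conclusion

Volume rendering gives even a blurred or blocky grid a silhouette sharper than its voxels. The gain is a definite power of the voxel size, and it separates all three activation orders on smooth objects. We have treated point pixels, uniform steps, and an average over all viewing directions. Leading constants and adaptive sampling are left open.

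---

# Supplementary material

Sec. A collects the geometry of grazing rays. Sec. B proves the upper bounds. Sec. C proves the lower bound in Theorem 2 and treats exact integration. Sec. D proves the lower bounds in Theorems 3 and 4. Unless stated otherwise, $K$ is a smooth solid.

## A. Geometry of grazing rays

### A.1. Depth of a line

For some $r_0>0$, the solid $K$ is a union of closed balls of radius $r_0$. Let $K_0$ be the set of centers of all such balls contained in $K$. Define the *depth* of a line $\ell$ by

$$\Delta(\ell)=r_0-\operatorname{dist}(\ell,K_0).$$

The line meets $K$ exactly when $\Delta\ge0$. Otherwise its distance from $K$ is $-\Delta$. For every direction $u$, and for $s$ in any fixed bounded range,

$$
\operatorname{area}\{y\in u^\perp:|\Delta|\le s\}\lesssim s. \tag{5}
$$

To see this, let $Y_a$ be the closed $a$-neighborhood of a compact planar set $Y$. Kneser's inequality [15] gives $\operatorname{area}Y_{\lambda a}\le\lambda^2\operatorname{area}Y_a$ for $\lambda\ge1$. (For finite $Y$, contract each Voronoi cell toward its site; then approximate.) For $s\le r_0/4$, apply it to the projection of $K_0$ with radii $r_0-2s$ and $r_0+s$. For larger $s$, (5) is trivial.

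Suppose $\Delta\ge s>0$, and let $c\in K_0$ be nearest to the line. Since $(r_0-s)^2+r_0s/4\le(r_0-s/2)^2$,

$$
\text{the line contains a segment of length }\sqrt{r_0s}\text{ in the ball }B(c,r_0-s/2). \tag{6}
$$

### A.2. An exposed patch

Let $P_0$ be a point of $K$ farthest from $-L(1,1,1)$, with $L$ large. Then $K$ lies in a ball touching it at $P_0$; call its radius $R/2$. The outer unit normal $n(P_0)$ is close to $(1,1,1)/\sqrt3$, and the principal curvatures at $P_0$ are at least $2/R$. Hence, for $P$ in a small neighborhood $U\subset\partial K$ of $P_0$:

- every coordinate of $n(P)$ is at least $1/2$;
- the principal curvatures are at least $3/(2R)$;
- $K$ lies in the closed ball $B_P$ with center $P-Rn(P)$ and radius $R$.

The last inclusion follows from the curvature bound near $P_0$. Away from $P_0$ it follows by compactness, since $K\setminus\{P_0\}$ lies in the interior of $B_{P_0}$.

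For a unit tangent vector $u$ at $P\in U$, let $r(P,u,d,p)$ be the ray with samples

$$
x(t)=P+d\,n(P)+tu,\qquad t\in p+\delta\mathbb Z. \tag{7}
$$

For small $|d|$, it meets $K$ if $d\le0$ and misses $K$ if $d>0$.

The parameters $(P,u,d)$ are smooth local coordinates on the space of oriented lines near any $(P_0,u_0,0)$. Indeed, use temporary axes in which the surface is $z=-g(x,y)$, with $g(0)=0$, $\nabla g(0)=0$, and $u_0$ along the $x$-axis. Let $\theta$ be the angle of $u$ in the $xy$-plane. To first order, the line crosses $\{x=0\}$ at $(y,d)$ and has slopes $(\theta,-g_{xx}x-g_{xy}y)$. This linear map of $(x,y,\theta,d)$ is invertible because $g_{xx}>0$.

Fix small neighborhoods $W'\Subset W$ of $(P_0,u_0)$, relatively compact in the unit tangent bundle of $U$. For $(P,u)\in W$ and small $|d|$,

$$
d\mu\asymp d\Lambda(P,u)\,\mathrm dd\,\frac{dp}{\delta}. \tag{8}
$$

Here $\Lambda$ is Liouville measure (area times angle), which the geodesic flow preserves.

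## B. Derivation of the upper bounds

### B.1. Samples in a small box

> **Lemma 5.** Let $0<\rho\le1/2$, $\lambda>0$, and $J\in\mathbb N$. Outside a set of directions $u$ of measure
> $$O\Bigl(\frac1{\rho^3J}+\frac1{\rho^2\lambda J}\Bigr),$$
> the following holds for every $z\in\mathbb R^3$. Every axis-parallel cube of side $\rho/2$ in $\mathbb R^3/\mathbb Z^3$ contains $z+j\lambda u$ for at least $c\rho^3J$ integers $|j|<J$. The constants are absolute.

*Proof.* Fix a nonzero smooth function $0\le\chi\le1$ supported in $(0,1/2)^3$, and let $F$ be the periodization of $\chi(\cdot/\rho)$. Moving the cube is equivalent to changing $z$, so we may take it to be $[0,\rho/2]^3$. We have $\hat F(0)=c_1\rho^3$ and $|\hat F(k)|\lesssim\rho^3(1+\rho|k|)^{-4}$.

Let $\Phi_J(\vartheta)=\sum_{|j|<J}(1-|j|/J)e^{2\pi ij\vartheta}$ be the Fejér kernel. It is nonnegative and has integral one over a period. For every $z$,

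$$
\sum_{|j|<J}\Bigl(1-\frac{|j|}J\Bigr)F(z+j\lambda u)\ge c_1\rho^3J-D(u),
\qquad D(u)=\sum_{k\ne0}|\hat F(k)|\,\Phi_J(\lambda k\cdot u).
$$

For uniform $u\in S^2$, the variable $\lambda k\cdot u$ is uniform on $[-\lambda|k|,\lambda|k|]$. The mean of $\Phi_J(\lambda k\cdot u)$ is therefore at most $1+1/(2\lambda|k|)$. Summing over $k$ gives $\int D\,du\lesssim1+\rho/\lambda$. Markov's inequality bounds the set where $D>c_1\rho^3J/2$. ∎

### B.2. Pre-activation, in-activation and nearest neighbor

Let $M<\infty$ and $\varepsilon=\varepsilon(h,\delta,M)$. Define

$$
f=M\sum_{v:\ v+[-h,h]^3\subset K}\psi_v,\qquad S(r)=\sum_jf(x_j). \tag{9}
$$

We prove that

$$
\int_{\Delta\ge0}e^{-S}\,d\mu\lesssim\varepsilon. \tag{10}
$$

Since $f$ vanishes outside $K$, this bounds the loss of the in-activated field $1-e^{-f}$. With $M=1$ it also bounds the loss of the pre-activated field $f$, because $\prod(1-f(x_j))\le e^{-S}$. For $M=\infty$, use a finite $M$ large enough that the third term of (4) is irrelevant. For nearest neighbor, put this value on every cell contained in $K$. The resulting function dominates $f$ and vanishes outside $K$.

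**Shallow and deep rays.** By (5), rays with $0\le\Delta<\varepsilon$ contribute $O(\varepsilon)$ to (10). At points farther than $2\sqrt3h$ from the complement of $K$, we have $f=M$. By (6), a ray with $\Delta\ge8h$ has $\gtrsim h^{-1/2}$ samples at such points. These rays contribute $O(e^{-c/\sqrt h})$.

**Intermediate rays.** Consider rays with $s\le\Delta<2s$, where $s=2^l\varepsilon<8h$ and $l\ge0$. Put $\rho=s/(16h)$.

Along the segment in (6), each of the three functions $c_i-x_i$ changes sign at most once. So there is a subsegment of length $\sqrt{r_0s}/4$ and there are signs $\varsigma_i=\pm1$ such that $\varsigma_i(c_i-x_i)\ge0$ throughout it. The subsegment contains $2J-1$ consecutive samples, for an integer $J\asymp\sqrt s/\delta$ independent of the ray.

Suppose one of these samples $x$ satisfies

$$
\xi_i:=\operatorname{frac}(\varsigma_ix_i/h)\in[\rho/2,\rho],\qquad i=1,2,3. \tag{11}
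$$

Let $v$ be the node with $v_i=x_i+\varsigma_ih(1-\xi_i)$. Every $y\in v+[-h,h]^3$ has $\varsigma_i(y_i-x_i)\in[-\rho h,2h]$. Hence $|y_i-c_i|\le\max\{|x_i-c_i|+\rho h,\ 2h\}$, and

$$
|y-c|^2\le\bigl(|x-c|+\sqrt3\rho h\bigr)^2+12h^2\le(r_0-s/4)^2+12h^2\le r_0^2 .
$$

The last step uses $s\ge h^{6/5}$. Thus $v$ occurs in (9), and $f(x)\ge M\xi_1\xi_2\xi_3\ge M\rho^3/8$.

Condition (11) places $x/h$ in a cube of side $\rho/2$ in the torus. Apply Lemma 5 with $\lambda=\delta/h$. Outside its exceptional directions, $S\gtrsim M\rho^6J$ and so $e^{-S}\lesssim(M\rho^6J)^{-1}$. Since (5) holds for each direction separately, the rays under consideration contribute at most a constant times

$$
s\Bigl(\frac1{\rho^2\lambda J}+\frac1{\rho^3J}+\frac1{M\rho^6J}\Bigr)
\asymp s\Bigl(\frac{h^3}{s^{5/2}}+\frac{h^3\delta}{s^{7/2}}+\frac{h^6\delta}{Ms^{13/2}}\Bigr)
\le3s\Bigl(\frac\varepsilon s\Bigr)^{5/2}.
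$$

Summing over $l$ proves (10). ∎

### B.3. Post-activation and arbitrary fields

Choose a smooth function $\phi$ that is positive in the interior of $K$, negative outside $K$, and equal to the signed distance near $\partial K$. On $\mathcal B$ we have $|I\phi-\phi|\le C_0h^2$. Set $V_v=t(\phi(v)-2C_0h^2)$ and let $t\to\infty$. Then $\alpha^{\rm post}\to0$ outside $K$, and $\alpha^{\rm post}\to1$ at points at least $4C_0h^2$ from the complement of $K$.

By (6), every ray with $\Delta\ge Ch^2$ has a sample at such a point, if $C$ is large enough. Dominated convergence and (5) give $E^{\rm post}\lesssim h^2$.

Likewise, the field $\mathbf 1_K$ can be wrong only on rays with $0\le\Delta\le\delta^2/r_0$. Hence $E^{\rm any}\lesssim\delta^2$. ∎

### B.4. Convex polytopes

The set $K^-=\{x:B(x,4h)\subset K\}$ contains a homothetic copy of $K$ with ratio $1-O(h)$. So the rays meeting $K$ but not $K^-$ have measure $O(h)$. Every ray meeting $K^-$ has a sample at least $7h/2>2\sqrt3h$ from the complement of $K$.

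At that sample, (9) gives $f=M$. Take $M=1$ for pre-activation, and let $M\to\infty$ for in-activation and nearest neighbor. For post-activation, the signed distance $\phi$ satisfies $|I\phi-\phi|\le\sqrt3h<7h/4$, so take $V_v=t(\phi(v)-7h/4)$ with $t\to\infty$. In each case the limiting opacity is one on rays meeting $K^-$ and zero on rays missing $K$. ∎

## C. Derivation of the lower bound for grids

Write the field as $\alpha=f$ for pre-activation, and as $\alpha=1-e^{-f}$ for in-activation and nearest neighbor. Put $M=1$ for pre-activation and $M=\infty$ for nearest neighbor. In every case, $f$ is a nonnegative trilinear polynomial on each cell, and $S(r)=\sum_jf(x_j)$ satisfies

$$
1-e^{-S(r)}\le A(r)\le S(r). \tag{12}
$$

Let $\tau\in(0,1)$ be a small constant, chosen in Sec. C.4. Set

$$
\eta=\tau\,\varepsilon(h,\delta,M),\qquad \rho=4\eta/h,\qquad\text{so that}\quad \tau h^{6/5}\le\eta\le h^{14/13}.
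$$

Until that choice, implied constants are independent of $\tau$, though the threshold for $h$ may depend on it. Let

$$
G=\{r(P,u,d,p):(P,u)\in W',\ -\eta<d<0\}.
$$

These rays meet $K$, and $\mu(G)\asymp\eta$ by (8).

### C.1. Comparison within one cell

Call $x$ a *corner point* if its normalized coordinates $\xi\in[0,1)^3$ in its cell all exceed $1-2\rho$.

> **Lemma 6.**
>
> (a) If $x$ is not a corner point, then $f(x)\le2\sum_{i=1}^3f(x+4\eta e_i)$.
>
> (b) If $x$ is a corner point and $D\in[-h/4,0]^3$, then $f(x)\le8f(x+D)$.
>
> (c) If $M<\infty$ and $x$ is a corner point within distance $1/2$ of $K$, then $f(x)\le2\sum_{i=1}^3f(x+4\eta e_i)+8M\rho^3$.

*Proof.* A nonnegative affine function $g$ on $[0,1]$ satisfies

$$
g(\xi')\ge\frac{1-\xi'}{1-\xi}\,g(\xi)\quad(\xi'\ge\xi),\qquad g(\xi')\ge\frac{\xi'}{\xi}\,g(\xi)\quad(\xi'\le\xi).
$$

For (a), use the first inequality with $\xi'=\xi_i+\rho$, in a coordinate where $\xi_i\le1-2\rho$. For (b), use the second in each coordinate. Each factor is at least $1/2$, since $\xi_i\ge1/2$.

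For (c), we have $f=\sum m_v\psi_v$ near $x$. The lowest node of the cell has $\psi_v(x)\le(2\rho)^3$. Each of the other seven nodes lies on the upper face in some coordinate $i$. The $i$-th factor of $\psi_v(x+4\eta e_i)$ is then at least $1-\rho\ge1/2$, and the other factors equal those of $\psi_v(x)$. Hence $\psi_v(x)\le2\psi_v(x+4\eta e_i)$. Multiply by $m_v$ and sum. ∎

### C.2. The 21 companion rays

Fix $r=r(P,u,d,p)\in G$ and write $n=n(P)$.

**Three translations.** The rays $r+4\eta e_i$ miss $K$, because their height above the supporting plane at $P$ is $d+4\eta n_i>0$.

**Eighteen tilts.** Let $\gamma$ be the unit-speed geodesic with $\gamma(0)=P$ and $\gamma'(0)=u$. For $|a|\le\sqrt\eta$, define

$$
r^a=r\bigl(\gamma(a),\gamma'(a),d+\eta,p-a\bigr).
$$

This ray misses $K$, since $d+\eta>0$. Its samples are

$$x^a(t)=\gamma(a)+(d+\eta)\,n(\gamma(a))+(t-a)\gamma'(a),\qquad t\in p+\delta\mathbb Z.$$

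We have $\gamma(a)=P+au+O(a^2)$ and $\gamma'(a)=u-\kappa an+O(a^2)$, where the normal curvature $\kappa$ lies between two positive constants. Only samples $x(t)\in\mathcal B$ contribute to $S(r)$, and for these

$$
x^a(t)-x(t)=-\kappa\,at\,n+O(\eta).
$$

All $n_i$ lie in $[1/2,1]$. So there is a constant $b\ge1$ such that

$$
b\eta\le at\le h/b\quad\Longrightarrow\quad x^a(t)-x(t)\in[-h/4,0]^3. \tag{13}
$$

Put $q=h/(b^2\eta)$, which is at least $h^{-1/14}$ for small $h$. Use the eighteen values $a=\pm\sqrt\eta\,q^{-l}$ with $l=0,\dots,8$. When $a$ has the sign of $t$, the hypothesis of (13) reads

$$
b\sqrt\eta\,q^l\le|t|\le b\sqrt\eta\,q^{l+1}.
$$

Since $\sqrt\eta\,q^9\ge\sqrt\tau\,h^{3/5-9/14}\to\infty$, these ranges cover every sample in $\mathcal B$ with $|t|\ge b\sqrt\eta$.

**The comparison.** Denote the companions by $r_1,\dots,r_{21}$. Each map $r\mapsto r_i$ is injective and changes $\mu$ by a bounded factor. For translations this is clear. For tilts it follows from (8) and the invariance of $\Lambda$. All companions miss $K$, so

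$$
\int_G\Bigl[(1-A(r))^2+\sum_{i=1}^{21}A(r_i)^2\Bigr]d\mu(r)\lesssim\mathcal L. \tag{14}
$$

Let $Z(r)$ be the number of samples $x(t)$ with $|t|<b\sqrt\eta$ that are corner points. Apply Lemma 6(a) to the non-corner samples, Lemma 6(b) and (13) to the corner samples with $|t|\ge b\sqrt\eta$, and Lemma 6(c) to the rest. Samples of $r$ correspond one-to-one to samples of each companion, so

$$
S(r)\le8\sum_{i=1}^{21}S(r_i)+8M\rho^3Z(r). \tag{15}
$$

For $M=\infty$, the last term means $0$ if $Z=0$ and $\infty$ otherwise.

### C.3. Counting the remaining corners

> **Lemma 7.** For each fixed $C$, the number of nodes within $C\eta$ of the set of base points of $W$ is $O(\eta/h^3)$.

*Proof.* Let $\nu$ be surface measure multiplied by a nonnegative smooth cutoff, supported in $U$ and equal to one near those base points. The Gaussian curvature does not vanish on $U$, so $|\hat\nu(\zeta)|\lesssim(1+|\zeta|)^{-1}$ [16, Ch. VIII, §3].

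Let $\chi\ge0$ be smooth, compactly supported, and at least one on $B(0,C+1)$. Each node $w$ being counted has $\int\chi((w-x)/\eta)\,d\nu(x)\gtrsim\eta^2$. By Poisson summation, the sum of these integrals over all nodes is

$$
\frac{\eta^3}{h^3}\sum_{k\in\mathbb Z^3}\hat\chi(\eta k/h)\,\hat\nu(k/h)\lesssim\frac{\eta^3}{h^3}\Bigl(1+\frac{h^3}{\eta^2}\Bigr).
$$

Finally, $h^3/\eta^2\le\tau^{-2}h^{3/5}\le1$ for small $h$. ∎

A sample $x(t)$ counted by $Z$ lies within $14\eta$ of a node $w$. It also lies within $O(\eta)$ of $\gamma(t)$, so Lemma 7 leaves $O(\eta/h^3)$ choices of $w$.

Fix $w$. All contact points $P$ that can occur are within $O(\sqrt\eta)$ of $w$, so their normals agree up to $O(\sqrt\eta)$. The direction $u$ therefore lies in a band of measure $O(\sqrt\eta)$. For each $u$, the lines passing within $14\eta$ of $w$ have area $O(\eta^2)$. On each such line, the mean number of samples within $14\eta$ of $w$, averaged over the offset, is at most $28\eta/\delta$.

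Summing over $w$ and dividing by $\mu(G)\asymp\eta$ gives

$$
\frac{\mu\{r\in G:Z\ge1\}}{\mu(G)}\lesssim\frac{\eta^{5/2}}{h^3},\qquad
\frac1{\mu(G)}\int_GZ\,d\mu\lesssim\frac{\eta^{7/2}}{h^3\delta}. \tag{16}
$$

### C.4. Completion of Theorem 2

Call $r\in G$ *exceptional* if $8M\rho^3Z(r)>1/4$. An exceptional ray has $Z\ge1$. By (16) and Markov's inequality, the exceptional fraction of $G$ is at most

$$
C\min\Bigl\{\frac{\eta^{5/2}}{h^3},\ \frac{\eta^{7/2}}{h^3\delta},\ \frac{M\eta^{13/2}}{h^6\delta}\Bigr\}\le C\tau^{5/2}.
$$

The inequality holds because $\eta/\tau$ equals one of the three terms of (4). Fix $\tau$ so that this fraction is at most $1/2$.

Let $r$ be nonexceptional, and suppose all its companions have $A(r_i)\le10^{-3}$. By (12), $S(r_i)\le0.0011$. By (12) and (15),

$$
A(r)\le8\cdot21\cdot0.0011+\tfrac14<\tfrac12 .
$$

So the integrand of (14) is at least $10^{-6}$ on every nonexceptional ray. Hence $\mathcal L\gtrsim\mu(G)\asymp\varepsilon(h,\delta,M)$.

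**Exact integration.** Fix a density $\sigma$ in either class. On each line, the sums $\delta\sum_j\sigma(x_j)$ converge to $\int\sigma$ as $\delta\to0$, uniformly in the offset. The lower bound $ch^{6/5}$ is uniform in $\delta$, so it passes to the limit.

For the upper bound, take $f$ from (9) with $M=1$, and let $\sigma=tf$ with $t\to\infty$. Since $f$ is continuous, the limiting loss is the measure of the lines that meet $K$ and on which $f$ vanishes identically. By (10) with $\delta=h^2$, this is $O(h^{6/5})$. The cellwise constant majorant of Sec. B.2 does at least as well. ∎

## D. Derivation of the lower bound for arbitrary fields

In this section $\alpha$ is any field. The variable $T$ runs over the values $2^l\delta/4$, with $l\ge0$, that do not exceed $\operatorname{diam}\mathcal B$.

We use one estimate twice. Let $H$ be a family of rays missing $K$, each with $O(T/\delta)$ samples in a set $X$. Put $\mathcal L_H=\int_HA^2\,d\mu$. If $A\le1/2$, then $\sum_j\alpha(x_j)\le-\log(1-A)\le2A$. If $A>1/2$, then $\sum_{x_j\in X}\alpha(x_j)\lesssim(T/\delta)A^2$. By Cauchy–Schwarz,

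$$
\int_H\sum_{x_j\in X}\alpha(x_j)\,d\mu\lesssim\sqrt{\mu(H)\,\mathcal L_H}+\frac T\delta\,\mathcal L_H. \tag{17}
$$

### D.1. Smooth solids

Put $\eta=\delta^2/(64R)$ and

$$
G=\{r(P,u,d,p):(P,u)\in W',\ -\eta<d<0,\ \delta/4\le p\le3\delta/4\}.
$$

Then $\mu(G)\asymp\eta$, and every sample in (7) has $|t|\ge\delta/4$. Say that a sample has *scale* $T$ if $T\le|t|<2T$. Let $S_T(r)$ be the sum of $\alpha$ over the samples of $r$ of scale $T$. Let $X_T$ be the set of all scale-$T$ samples of rays in $G$. Every point of $X_T$ is within $O(T^2)$ of $K$.

**Few rays of $G$ use a given point.** Fix $x\in X_T$. We claim that the directions of rays in $G$ having $x$ as a scale-$T$ sample have measure $O(\eta/T)$.

Consider the convex set $Q=\{z:B(z,2\eta)\subset\operatorname{conv}K\}$. For any such ray, $Q$ lies in the half-space $(z-P)\cdot n(P)\le-2\eta$, so the line misses $Q$. But $Q$ contains $P-2\eta n(P)$. Hence one of $\pm u$ lies outside the set of directions from $x$ to $Q$, and within angle $2\eta/T$ of it. That set is spherically convex, so its perimeter is at most $2\pi$. By the spherical Steiner formula, its outer collar of width $2\eta/T$ has area $O(\eta/T)$. This proves the claim.

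**Many empty rays use the same point.** If $x=x(t)$ has scale $T$, its squared distance from the center of $B_P$ is

$$(R+d)^2+t^2\ge R^2+T^2/2.$$

The directions of lines through $x$ that miss $B_P$ therefore have measure $\gtrsim T$.

Let $H_T$ consist of the rays that have a sample in $X_T$ and miss at least one ball $B_P$ with $P\in U$. These rays miss $K$ and pass within $O(T^2)$ of it, so $\mu(H_T)\lesssim T^2$ by (5). For each $P$, the set $X_T$ lies in the ball concentric with $B_P$ of radius $R+O(T^2)$. A line missing $B_P$ meets that larger ball in a segment of length $O(T)$. So each ray of $H_T$ has $O(T/\delta)$ samples in $X_T$.

**Summation.** Apply (1) twice, and then (17):

$$
\int_GS_T\,d\mu\lesssim\frac{\eta}{T\delta}\int_{X_T}\alpha\,dx
\lesssim\frac{\eta}{T^2}\int_{H_T}\sum_{x_j\in X_T}\alpha(x_j)\,d\mu
\lesssim\eta\Bigl(\frac{\sqrt{\mathcal L}}T+\frac{\mathcal L}{T\delta}\Bigr).
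$$

Since $A\le\sum_TS_T$, the mean of $A$ over $G$ is $O(\sqrt{\mathcal L}/\delta+\mathcal L/\delta^2)$. If this mean exceeds $1/2$, then $\mathcal L\gtrsim\delta^2$. Otherwise, because the rays of $G$ meet $K$, Jensen's inequality gives $\mathcal L\ge\mu(G)/4\gtrsim\delta^2$. Together with Sec. B.3, this proves Theorem 3. ∎

### D.2. Convex polytopes

The grid plays no role here, so we choose new axes. Put an edge of $K$ on the $z$-axis, so that $K$ lies in a wedge $\{y\le-\omega|x|\}$ with $\omega>0$ and agrees with it near a segment $|z|\le z_0$ of that axis. Set $\theta=\min\{\omega,1\}/20$ and $\eta=\theta\delta/4$.

Let $G$ consist of the rays through a point $(0,-d,z)$ with $0<d<\eta$ and $|z|\le z_0$, with direction proportional to $(1,a,b)$ where $|a|,|b|\le\theta$, and with offset in $[\delta/4,3\delta/4]$ measured from that point. These rays meet $K$, and $\mu(G)\asymp\eta$. Define scales, $S_T$ and $X_T$ as before, measuring $t$ from the same point.

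A point $(x,y,z)\in X_T$ has $T/2\le|x|\le2T$ and $|y|\le3\theta T$. A ray of $G$ through it has $a=(y+d)/x$. Such directions have measure $O(\eta/T)$.

Let $H_T$ consist of the rays that have a sample in $X_T$, have slopes $|a|\le10\theta$ and $|b|\le1$, and cross the plane $x=0$ at a height $y\in[\theta T,2\theta T)$. These families have the following properties.

- Their rays miss the wedge, because $10\theta<\omega$.
- Through each point of $X_T$, the admissible slopes $a$ fill an interval of length at least $\theta/2$. So the admissible directions have measure $\gtrsim1$.
- We have $\mu(H_T)\lesssim T$, and each ray of $H_T$ has $O(T/\delta)$ samples in $X_T$.
- The families are pairwise disjoint, so $\sum_T\mathcal L_{H_T}\le\mathcal L$.

By (1) and (17),

$$
\frac1{\mu(G)}\int_GA\,d\mu\lesssim\sum_T\frac1T\Bigl(\sqrt{T\mathcal L}+\frac T\delta\mathcal L_{H_T}\Bigr)\lesssim\sqrt{\frac{\mathcal L}\delta}+\frac{\mathcal L}\delta .
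$$

The alternative used in Sec. D.1 now gives $\mathcal L\gtrsim\delta$. Together with Sec. B.4, this proves Theorem 4. ∎
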